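\documentclass[11pt]{article}
\usepackage{a4}
\usepackage{parskip}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\centerline{\bf Multivariate contraction from a single maximizer}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract} We give a short proof of van de Geer's multivariate contraction
theorem, which justifies the tuning parameter $\lambda\asymp\sqrt{\log p/n}$ for
$\ell_1$-penalized M-estimators in non-linear models. We add two Gaussian processes
and evaluate both at the maximizer of their sum. One integration by parts and
Jensen's inequality then give the result, without chaining, interpolation, smoothing
or induction over the observations. The same argument yields her bound for general
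non-linear loss.

\section{Introduction}\label{intro}

Consider independent observations ${\bf X}:=(X_1,\ldots,X_n)$ in a space ${\cal X}$,
and loss functions $\rho_\theta:{\cal X}\to\R$ indexed by a set
$\Theta_*\subset\R^p$. The $\ell_1$-penalized M-estimator minimizes
$\sum_{i=1}^n\rho_\theta(X_i)/n+\lambda\|\theta\|_1$. As explained in
\citet[Sections 2 and 3]{vdG}, the size required of $\lambda$ is determined by the
following quantity. Fix $\theta^*\in\Theta_*$, a radius $M>0$ and centering constants
$c_{i,\theta}$, and write
$$\Theta_M(\theta^*):=\{\theta\in\Theta_*:\ \|\theta-\theta^*\|_1\le M\},\qquad
\rho^c_\theta(X_i,i):=\rho_\theta(X_i)-c_{i,\theta}.$$
With $\varepsilon_1,\ldots,\varepsilon_n$ independent uniform signs, independent of
${\bf X}$, put
$$Y^\varepsilon(\theta,\theta^*):=\frac1n\sum_{i=1}^n\varepsilon_i
(\rho^c_\theta-\rho^c_{\theta^*})(X_i,i),\qquad
E_n:=\EE\Bigl(\sup_{\theta\in\Theta_M(\theta^*)}|Y^\varepsilon(\theta,\theta^*)|
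\Bigm|{\bf X}\Bigr).$$
One wants to bound $E_n$ by a multiple of $M\sqrt{\log p/n}$.

If the loss is linear in $\theta$, such a bound follows from the duality of $\ell_1$
and $\ell_\infty$. If it is a Lipschitz function of one linear form, the contraction
inequality of \cite{LT} reduces the problem to the linear case. Mixtures of
regressions \citep{SBG} involve several linear forms, and motivate the next condition.

\begin{condition}\label{glm} (Extended GLM condition)
Index the coordinates of $\theta$ as $\theta_{j,k}$, $j=1,\ldots,p_k$,
$k=1,\ldots,r$, where $\sum_kp_k=p$. For certain functions $\psi_{j,k}$, all $i$, and
all $\theta,\tilde\theta\in\Theta_*$,
$$|(\rho^c_\theta-\rho^c_{\tilde\theta})(X_i,i)|\le\sum_{k=1}^r\Bigl|\sum_{j=1}^{p_k}
(\theta_{j,k}-\tilde\theta_{j,k})\psi_{j,k}(X_i,i)\Bigr|.$$
\end{condition}

Under this condition, the multivariate contraction theorem
\citep[Theorem 4.1]{vdG} bounds $E_n$ by $C2^{r-1}$ times the expected supremum of a
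Gaussian process that is linear in $\theta$, with $C$ universal. We prove it as
Theorem \ref{main} below, with constant $\sqrt{8\pi r}$.

Three routes to the theorem are known. The original one uses the majorizing measure
theorem \citep{Tal}; see \cite{vH} and \cite{Zad} for recent treatments. The second
replaces the signs by Gaussians and applies a comparison inequality of Slepian type,
as in \citet[Theorem 14]{BM}. The relevant inequality is that of \cite{Sud} and
\cite{Fer}, for which \cite{Cha} gives a short proof by interpolation. The third is
the vector contraction inequality of \cite{Mau}, who extends a method of \cite{MZ}
and exchanges the summands one at a time. An earlier multivariate inequality proved by
induction, with a constant exponential in $r$, is due to \cite{Chi}.

Our argument is as follows. Let $G$ and $H$ be independent centered Gaussian processes
on a finite set, where $G$ has the smaller increments in $L_2$, and let $\hat t$
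maximize $G+H$. Integration by parts shows that
$\EE G(\hat t)\le\EE H(\hat t)$. Hence
\begin{equation}\label{idea}
\EE\max(G+H)=\EE G(\hat t)+\EE H(\hat t)\le2\,\EE\max H .
\end{equation}
For a suitable $G$, the symmetrized process is a multiple of a conditional expectation
of $G+H$, so Jensen's inequality finishes the proof. The integration by parts is
classical. Our contribution is the shortcut (\ref{idea}), of which we know no earlier
use for this purpose.

\subsection{Organization of the paper}
Section \ref{comparison} carries out the argument in full. In Section \ref{bounds} we
substitute the loss functions and obtain Theorems 4.1, 4.2 and 4.3 of \cite{vdG}.
Section \ref{conclusion} gives the sources of the ingredients and compares the proof
with the earlier ones.

\section{The comparison inequality}\label{comparison}

Let ${\cal V}\subset\R^n\times\R^m$ be a set of points $v=(a,b)$ that contains the
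origin and satisfies
\begin{equation}\label{contract}
\|a-\tilde a\|_2\le\|b-\tilde b\|_2,\qquad\forall\ (a,b),\ (\tilde a,\tilde b)\in{\cal V}.
\end{equation}
Let $Z=(g,\xi)$ be a standard Gaussian vector in $\R^n\times\R^m$, with density $\phi$.

\begin{lemma}\label{key}
Suppose ${\cal V}$ is finite, and let $(\hat a,\hat b)$ be the almost surely unique
maximizer of $Z^Tv$ over $v\in{\cal V}$. Then $\EE\,g^T\hat a\le\EE\,\xi^T\hat b$.
\end{lemma}

{\bf Proof.} A unique maximizer is a vertex of the convex hull of ${\cal V}$, so let
$v$ and $\tilde v$ range over vertices only. The polyhedral cone
$$C_v:=\{z:\ z^T(v-\tilde v)\ge0\ \ \forall\ \tilde v\}$$
is the set on which $v$ is a maximizer. Its boundary consists of the walls
$C_v\cap C_{\tilde v}$, $\tilde v\ne v$, with inward normals $v-\tilde v$. These walls
lie in distinct hyperplanes, because no three vertices are collinear. Since
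$z\phi(z)=-\nabla\phi(z)$ and $\phi$ decays rapidly, the divergence theorem gives
$$\int_{C_v}z\phi(z)\,dz=\sum_{\tilde v\ne v}w_{v,\tilde v}\,(v-\tilde v),\qquad
w_{v,\tilde v}:=\frac1{\|v-\tilde v\|_2}\int_{C_v\cap C_{\tilde v}}\phi\,dS,$$
where $S$ is $(n+m-1)$-dimensional surface measure. Take the inner product with
$(-a,b)$ and sum over $v=(a,b)$. As $w_{v,\tilde v}=w_{\tilde v,v}\ge0$, the two terms
belonging to each unordered pair combine, and (\ref{contract}) yields
\begin{equation}\label{walls}
\EE\,\xi^T\hat b-\EE\,g^T\hat a=\sum_{\{v,\tilde v\}}w_{v,\tilde v}
\Bigl(\|b-\tilde b\|_2^2-\|a-\tilde a\|_2^2\Bigr)\ge0 .
\end{equation}
\hfill$\square$

\begin{theorem}\label{compare}
For $\varepsilon$ uniform on $\{-1,1\}^n$,
$$\EE\sup_{(a,b)\in{\cal V}}|\varepsilon^Ta|\le\sqrt{8\pi}\
\EE\sup_{(a,b)\in{\cal V}}\xi^Tb .$$
\end{theorem}

{\bf Proof.} By monotone convergence along finite sets that contain the origin and
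increase to a dense subset of ${\cal V}$, we may assume that ${\cal V}$ is finite. Take
$\varepsilon_i:={\rm sign}(g_i)$, so that
$\EE(Z\mid\varepsilon)=(\sqrt{2/\pi}\,\varepsilon,0)$. By Jensen's inequality and
Lemma \ref{key},
$$\sqrt{2/\pi}\ \EE\max_{\cal V}\varepsilon^Ta\le\EE\max_{\cal V}Z^Tv
=\EE\,g^T\hat a+\EE\,\xi^T\hat b\le2\,\EE\max_{\cal V}\xi^Tb .$$
The absolute value costs another factor $2$: since $0\in{\cal V}$, we have
$\max|\varepsilon^Ta|\le\max\varepsilon^Ta+\max(-\varepsilon)^Ta$, and the last two
terms have the same distribution. \hfill$\square$

\section{Bounds for the symmetrized process}\label{bounds}

Throughout this section ${\bf X}$ is held fixed. Define $a(\theta)\in\R^n$ by
$$a_i(\theta):=\frac1n(\rho^c_\theta-\rho^c_{\theta^*})(X_i,i),$$
so that $Y^\varepsilon(\theta,\theta^*)=\varepsilon^Ta(\theta)$. We apply Theorem
\ref{compare} to
${\cal V}:=\{(a(\theta),b(\theta)):\ \theta\in\Theta_M(\theta^*)\}$, with $b(\theta)$ a
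linear function of $\theta-\theta^*$. This set contains the origin, so only
(\ref{contract}) has to be checked.

\subsection{Linear functions}
Let $V=(V_1,\ldots,V_p)^T$ be centered Gaussian, with all variances at most $\sigma^2$.
For $t>0$, Jensen's inequality gives
$\exp[t\,\EE\|V\|_\infty]\le2p\exp[t^2\sigma^2/2]$. Optimizing over $t$, we obtain the
standard bound
\begin{equation}\label{linear}
\EE\sup_{\theta\in\Theta_M(\theta^*)}(\theta-\theta^*)^TV\le M\,\EE\|V\|_\infty
\le M\sigma\sqrt{2\log(2p)} .
\end{equation}

\subsection{Extended generalized linear functions}

\begin{theorem}\label{main} (Multivariate contraction theorem)
Suppose Condition \ref{glm} holds. With $\{\xi_{i,k}\}$ independent standard Gaussians,
independent of ${\bf X}$, put
$$X(\theta,\theta^*):=\frac1n\sum_{i=1}^n\sum_{k=1}^r\sum_{j=1}^{p_k}
(\theta_{j,k}-\theta^*_{j,k})\psi_{j,k}(X_i,i)\,\xi_{i,k}.$$
Then
$$E_n\le\sqrt{8\pi r}\ \EE\Bigl(\sup_{\theta\in\Theta_M(\theta^*)}X(\theta,\theta^*)
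\Bigm|{\bf X}\Bigr).$$
\end{theorem}

{\bf Proof.} Define $b(\theta)\in\R^{nr}$ by
$$b_{i,k}(\theta):=\frac{\sqrt r}n\sum_{j=1}^{p_k}(\theta_{j,k}-\theta^*_{j,k})
\psi_{j,k}(X_i,i).$$
Condition \ref{glm} and the Cauchy--Schwarz inequality give
$$|a_i(\theta)-a_i(\tilde\theta)|^2\le\sum_{k=1}^r
|b_{i,k}(\theta)-b_{i,k}(\tilde\theta)|^2 .$$
Summing over $i$ gives (\ref{contract}). Now apply Theorem \ref{compare}, noting that
$\xi^Tb(\theta)=\sqrt r\,X(\theta,\theta^*)$. \hfill$\square$

\begin{theorem}\label{rate}
Suppose Condition \ref{glm} holds, and let
$K_n^2:=\max_{j,k}\sum_{i=1}^n\psi_{j,k}^2(X_i,i)/n$. Then
$$E_n\le\sqrt{8\pi r}\ M\sqrt{\frac{2\log(2p)}n}\,K_n .$$
\end{theorem}

{\bf Proof.} We have $X(\theta,\theta^*)=(\theta-\theta^*)^TV$, where
$V_{j,k}:=\sum_i\psi_{j,k}(X_i,i)\xi_{i,k}/n$ has variance at most $K_n^2/n$. Combine
Theorem \ref{main} with (\ref{linear}). \hfill$\square$

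\begin{remark}
Since $\sqrt r\le2^{r-1}$, these results contain Theorems 4.1 and 4.2 of \cite{vdG},
with $C=\sqrt{8\pi}$. In the arXiv text, $X(\theta,\theta^*)$ is printed with
$1/\sqrt n$ in place of $1/n$. The supremum is non-negative, so our form is the stronger
one, and it is the form needed for Theorem 4.2 there. The factor $M$ is missing from the
statement of that theorem, but appears in its proof and is required by scaling.
\end{remark}

\begin{remark}\label{sharp}
The constant in Theorem \ref{main} is within a factor $2$ of the best possible. Take
$n=1$, $p_k=1$, $\psi_{1,k}=1$, $\Theta_*=\{0,(1,\ldots,1)\}$, $\theta^*=0$, $M=r$ and
$\rho^c_\theta=\sum_k\theta_{1,k}$. Then $E_n=r$, while the Gaussian supremum has mean
$\sqrt{r/(2\pi)}$. The ratio is $\sqrt{2\pi r}$.
\end{remark}

\subsection{Non-linear functions}

\begin{condition}\label{lip} (Componentwise Lipschitz condition)
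For certain functions $\psi_1,\ldots,\psi_p$, all $i$, and all
$\theta,\tilde\theta\in\Theta_*$,
$$|(\rho^c_\theta-\rho^c_{\tilde\theta})(X_i,i)|\le\sum_{j=1}^p
|\theta_j-\tilde\theta_j|\,\psi_j(X_i,i).$$
\end{condition}

Let $\Sigma_n$ be the $p\times p$ matrix with entries
$\sum_i\psi_j(X_i,i)\psi_l(X_i,i)/n$, and denote its extreme eigenvalues by
$\underline\Lambda_n^2\le\bar\Lambda_n^2$.

\begin{theorem}\label{nonlinear}
Under Condition \ref{lip},
$$E_n\le\sqrt{8\pi}\ M\sqrt{\frac{2\log(2p)}n}\,\bar\Lambda_n .$$
\end{theorem}

{\bf Proof.} With $u_j:=|\theta_j-\tilde\theta_j|$, we have
$$\|a(\theta)-a(\tilde\theta)\|_2^2\le u^T\Sigma_nu/n\le
\bar\Lambda_n^2\|\theta-\tilde\theta\|_2^2/n .$$
Thus (\ref{contract}) holds for $b(\theta):=\bar\Lambda_n(\theta-\theta^*)/\sqrt n$.
Apply Theorem \ref{compare} and (\ref{linear}). \hfill$\square$

\begin{remark}
Theorem 4.3 of \cite{vdG} assumes $\underline\Lambda_n>0$ and has
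$\bar\Lambda_n/\underline\Lambda_n$ in place of $\bar\Lambda_n$. That ratio does not
change when the loss and the $\psi_j$ are multiplied by a common factor, so the
statement presupposes a normalization such as $K_n\le1$, or an additional factor $K_n$.
Here $K_n^2$ is the largest diagonal entry of $\Sigma_n$. Since
$\underline\Lambda_n\le K_n$, Theorem \ref{nonlinear} implies both versions.
\end{remark}

\section{Concluding remarks}\label{conclusion}

Theorem \ref{compare} is a known consequence of the Sudakov--Fernique inequality; only
the proof is offered as new. Passing from signs to Gaussians by Jensen's inequality is
standard \citep[Chapter 4]{LT}. Up to a positive factor, (\ref{walls}) is the derivative
of the expected maximum at the midpoint of the usual Gaussian interpolation. In geometric
terms it is a first variation of mean width, as in \cite{Ale}, and \cite{Csi} obtains a
similar sum over walls for unions of balls. Those arguments follow the derivative along
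an entire motion from one configuration to the other. By (\ref{idea}), the identity for
one fixed configuration is enough.

This accounts for the saving. The proof of \cite{Cha} also integrates by parts, but in
addition it smooths the maximum, differentiates along a path, computes a Hessian and
removes the smoothing. None of these four steps occurs here. The proof of \cite{Mau}
needs no calculus in the Gaussian case. It first establishes a stronger statement for one
summand, with an arbitrary function added inside the supremum, and then carries it by
induction through $n$ mixed processes. Here there is no strengthened statement and no
induction. Moreover, that induction needs a Lipschitz bound for each observation, whereas
(\ref{contract}) concerns only the sum over the observations. This is why Theorem
\ref{nonlinear} follows at once.

The price is a factor $2$ in the universal constant: both of those routes give the value
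$\sqrt{2\pi r}$ of Remark \ref{sharp}. Like them, our proof constructs no admissible
partitions, so it does not address Talagrand's question on the geometry of convex hulls
discussed in \citet[Section 5]{vdG}.

\begin{thebibliography}{99}

\bibitem[Alexander(1985)]{Ale}
R.~Alexander. Lipschitzian mappings and total mean curvature of polyhedral surfaces I.
{\it Trans. Amer. Math. Soc.}, 288:661--678, 1985.

\bibitem[Bartlett and Mendelson(2002)]{BM}
P.L.~Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: risk bounds and
structural results. {\it J. Mach. Learn. Res.}, 3:463--482, 2002.

\bibitem[Chatterjee(2005)]{Cha}
S.~Chatterjee. An error bound in the Sudakov--Fernique inequality.
arXiv:math/0510424, 2005.

\bibitem[Chi(2010)]{Chi}
Z.~Chi. Stochastic Lipschitz continuity for high dimensional Lasso with multiple linear
covariate structures or hidden linear covariates. arXiv:1011.1384, 2010.

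\bibitem[Csik\'os(1998)]{Csi}
B.~Csik\'os. On the volume of the union of balls.
{\it Discrete Comput. Geom.}, 20:449--461, 1998.

\bibitem[Fernique(1975)]{Fer}
X.~Fernique. R\'egularit\'e des trajectoires des fonctions al\'eatoires gaussiennes.
{\it Lecture Notes in Math.}, 480:1--96. Springer, 1975.

\bibitem[Ledoux and Talagrand(1991)]{LT}
M.~Ledoux and M.~Talagrand. {\it Probability in Banach Spaces}. Springer, 1991.

\bibitem[Maurer(2016)]{Mau}
A.~Maurer. A vector-contraction inequality for Rademacher complexities.
arXiv:1605.00251, 2016.

\bibitem[Meir and Zhang(2003)]{MZ}
R.~Meir and T.~Zhang. Generalization error bounds for Bayesian mixture algorithms.
{\it J. Mach. Learn. Res.}, 4:839--860, 2003.

\bibitem[St\"adler et~al.(2010)]{SBG}
N.~St\"adler, P.~B\"uhlmann and S.~van de Geer. $\ell_1$-penalization for mixture
regression models. {\it TEST}, 19:209--256, 2010.

\bibitem[Sudakov(1971)]{Sud}
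V.N.~Sudakov. Gaussian random processes and measures of solid angles in Hilbert space.
{\it Soviet Math. Dokl.}, 12:412--415, 1971.

\bibitem[Talagrand(2005)]{Tal}
M.~Talagrand. {\it The Generic Chaining}. Springer, 2005.

\bibitem[van de Geer(2012)]{vdG}
S.~van de Geer. Generic chaining and the $\ell_1$-penalty. arXiv:1205.3703, 2012.

\bibitem[van Handel(2025)]{vH}
R.~van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.

\bibitem[Zadik(2026)]{Zad}
I.~Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem.
arXiv:2605.30321, 2026.

\end{thebibliography}

\end{document}
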